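\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{alg}{Algorithm}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Mf}{\mathfrak M}
\newcommand{\pE}{\widetilde{\mathbb E}}
\newcommand{\hL}{\widehat L}
\newcommand{\F}{{\rm F}}
\newcommand{\Id}{{\rm Id}}
\newcommand{\eps}{\varepsilon}

\title{The Price of Robust SVD: Minimax rates under row-wise, column-wise and block-wise contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robust singular value decomposition (SVD) should remain accurate on the part of a data matrix that has not been contaminated. We determine how far this is possible. Let an $n\times p$ matrix of rank $R$ be observed in sub-Gaussian noise of level $\sigma$, and let an adversary overwrite $k$ unknown rows and $l$ unknown columns. We prove that the minimax squared error on the clean submatrix is of order
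$\sigma^2\{n\sqrt{R(R+l)}+p\sqrt{R(R+k)}\}$,
for all values of the parameters and with no other assumption on the signal. We also find the exact rate for incoherent matrices and their singular subspaces. There, outlying rows alone cost nothing, and neither do outlying columns, but a small constant fraction of both raises the error for a square matrix from $\sigma^2n$ to $\sigma^2n^{3/2}$, however strong the signal is. For block-wise contamination we obtain the rate up to a logarithmic factor. The optimal estimators combine many low-rank fits that disagree about where the outliers are. A semidefinite program, of polynomial size for fixed $R$, attains the first rate up to a logarithmic factor when $n\asymp p$ or $k/n\asymp l/p$.
\end{abstract}

\section{INTRODUCTION}

The SVD treats the rows and the columns of a data matrix alike, and both can be unreliable. An expression array may contain bad specimens as well as bad probes, and a rating matrix may contain fake users as well as fake items. When the left and right singular vectors are both needed, a robust method has to withstand the two kinds of outlier together.

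\citet{han} studied this requirement through row-wise, column-wise and block-wise breakdown points. Their Spherically Normalized SVD protects the right singular subspace against outlying rows, and the left one against outlying columns. Their Theorem~5 also shows that $R+1$ outliers of the other kind break either subspace down. Some damage of this sort cannot be avoided, since an overwritten column takes with it a coordinate of each right singular vector. What one can still ask for is accuracy on all the rows and columns that were not overwritten, without being told which they are. How much accuracy is available there, to any method?

In this work we answer that question. Take the noise level to be one. An oracle that knows the outliers has squared error of order $R(n+p)$, where $R$ is the rank.

\begin{itemize}
\item With $k$ outlying rows and $l$ outlying columns, the minimax error is of order $n\sqrt{R(R+l)}+p\sqrt{R(R+k)}$ (Theorem~\ref{thm:main}). For a square matrix this is the geometric mean of the oracle rate and the rate $(R+k+l)n$ obtained by treating the outliers as additional rank.
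\item With an outlying block of size $(k,l)$, it is of order $R(n+p)+\sqrt{Rkl(k+l)}$, up to a logarithmic factor (Theorem~\ref{thm:block}).
\item For incoherent matrices with $k$ outlying rows and $l$ outlying columns, it is of order
\begin{equation}\label{eq:psi}
\psi=n+p+\frac{k^2\sqrt l}{n}\log\frac{en}{k}+\frac{l^2\sqrt k}{p}\log\frac{ep}{l},
\end{equation}
and the same quantity governs the singular subspaces (Theorem~\ref{thm:inc} and Corollary~\ref{cor:vec}). The last two terms are zero if either $k$ or $l$ is zero.
\item For fixed rank, a polynomial-size semidefinite program nearly attains the first rate when $n\asymp p$ or $k/n\asymp l/p$ (Theorem~\ref{thm:sdp}).
\end{itemize}

Formula \eqref{eq:psi} shows that row-wise and column-wise robustness do not combine. Each can be had separately at the oracle rate, but with a constant fraction of outliers of both kinds, every estimator loses a polynomial factor.

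\paragraph{Related Works}
(1) \emph{Outlying columns.} \citet{xu} recover the clean columns under an incoherence condition, and \citet{scv} obtain a low-rank approximation of them at the noise level under a resilience condition. This agrees with the case $k=0$ of \eqref{eq:psi}. For signals that are bounded in a suitable sense, \citet{anw} and \citet{klt} obtain errors of order $R(n+p)+nl$, up to logarithms, with matching lower bounds. Their loss includes the contaminated columns. On the clean columns, Theorem~\ref{thm:main} replaces $nl$ by $n\sqrt{Rl}$, needs no boundedness, and allows outlying rows as well.

(2) \emph{Outliers in both directions.} Corrupted rows and columns appear as node corruptions in random graphs \citep{acharya,liu}, and \citet{ivkov} treat corrupted principal minors. Those guarantees concern a scalar parameter, or allow an error that depends on the corrupted fraction and does not vanish as the signal grows. \citet{hubert} review methods and breakdown values for mixed casewise and cellwise outliers. We know of no earlier minimax rate for the whole clean submatrix when both rows and columns are contaminated.

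(3) \emph{Techniques.} Our lower bounds use the lines of a grid as competing sets of inliers, a design that \citet{steinhardt} used for semi-random planted cliques. Comparing candidate solutions on their overlap, and covering the data by a few candidates, are ideas from list-decodable learning \citep{scv}. Forcing a pseudo-distribution to cover the inliers, by mixing it with the true solution, is due to \citet{kkk} and \citet{ry}.

\section{PROPOSED ALGORITHM: Covering by Low-Rank Fits}

\paragraph{Background}
Write $Y_{AS}$ for the submatrix of $Y$ with rows $A$ and columns $S$, and $\|Y\|$ for the operator norm. The symbols $\lesssim$ and $\asymp$ hide absolute constants unless stated otherwise.

The uncontaminated data matrix is $X=L+E\in\mathbb R^{n\times p}$. The entries of $E$ are independent and satisfy $\mathbb E e^{tE_{ij}}\le e^{\sigma^2t^2/2}$ for all real $t$. An adversary, who knows $L$ and $X$ and may randomize, chooses $I\subseteq[n]$, $J\subseteq[p]$ and a matrix $Z$ such that
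\[
|I^c|\le k,\qquad |J^c|\le l,\qquad Z_{IJ}=X_{IJ}.
\]
As in the definition of a breakdown point, the replacement values may depend on the data. An estimator sees $Z$ and knows $\sigma$, $k$, $l$ and a class $\Lc$ containing $L$. The \emph{minimax error} $\Mf(\Lc)$ is the infimum of those $\rho$ for which some estimator satisfies
\[
\mathbb P\big(\|(\hL-L)_{IJ}\|_\F^2\le\rho\big)\ge0.9
\]
for every $L\in\Lc$, every noise law and every adversary. Let $\Lc_R$ be the class of all matrices of rank at most $R$, where $1\le R\le n\wedge p$.

\paragraph{Motivation}
Put $\phi_n(a)=a\log(en/a)$ and $\phi_n(0)=0$. Let $C_0\ge1$ be the absolute constant of Lemma~\ref{lem:noise} below.

\begin{defn}\label{def:fit}
A \emph{fit} of $Z$ in $\Lc$ is a triple $(I',J',L')$ with $|I'^c|\le k$, $|J'^c|\le l$ and $L'\in\Lc$, such that
\begin{equation}\label{eq:fit}
\|(Z-L')_{AS}\|^2\le C_0\sigma^2\{\phi_n(|A|)+\phi_p(|S|)\}
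\end{equation}
for all $A\subseteq I'$ and $S\subseteq J'$.
\end{defn}

The true triple $(I,J,L)$ is a fit with high probability. The difference of two fits $L',L''\in\Lc_R$ has rank at most $2R$. Hence, on any rectangle $A\times S$ that both retain,
\begin{equation}\label{eq:overlap}
\|(L'-L'')_{AS}\|_\F^2\le 8C_0\sigma^2R\{\phi_n(|A|)+\phi_p(|S|)\}.
\end{equation}
A single fit therefore has the oracle error, except on the clean rows and columns that it has discarded by mistake.

These cannot be repaired for free. Index $m^2$ columns by a grid, and let column $(a,b)$ be $\xi_a+\eta_b$, where all $\xi_a$ and $\eta_b$ are independent standard normal vectors. Along a line with $a$ fixed, the data are a rank-one signal $\xi_a$ plus independent noise. Along a line with $b$ fixed, signal and noise exchange roles. Any of the $2m$ lines could be the clean one. An estimator must serve them all, so its squared error on some line is of order $nm$, that is, $n\sqrt l$ when $l=m^2$.

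\paragraph{Algorithm}
The example suggests using many fits. Given a nonempty family of subsets of a finite set, a \emph{greedy cover} selects in each round $t=1,2,\dots$ a member containing as many uncovered elements as possible. The newly covered elements form the $t$th \emph{piece}, which may be empty.

\begin{alg}\label{alg:cover}
Transpose if necessary so that $n\ge p$. Put $T_1=\lceil\sqrt{1+k/R}\,\rceil$ and $T_2=\lceil\sqrt{1+l/R}\,\rceil$, and consider all fits in $\Lc_R$.
\begin{enumerate}
\item Run $T_1$ rounds of a greedy cover of $[n]$ by the row sets $I'$ of fits. Let $(I_t,J_t,L_t)$ be the selected fits and $A_t$ the pieces. Set $\hL=L_t$ on $A_t\times J_t$.
\item Let $\Omega=\bigcup_{t\le T_1}A_t\times J_t^c$. Run $T_2$ rounds of a greedy cover of $\Omega$ by the sets $(I'\times J')\cap\Omega$. On each piece, set $\hL$ equal to the selected fit.
\item On all remaining cells set $\hL=Z$.
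\end{enumerate}
\end{alg}

Here and below the output is zero if there is no fit, and choices are made by any measurable rule. Such rules exist because the conditions are semialgebraic. The output need not have rank $R$, and in general it cannot. If $Z$ is noise plus $R+1$ huge diagonal entries, any one of those columns may be the outlier, so all of them must be reproduced.

\paragraph{Statistical Accuracy}

\begin{thm}[Row-wise and column-wise contamination]\label{thm:main}
For all $0\le k\le n$ and $0\le l\le p$,
\[
\Mf(\Lc_R)\asymp\sigma^2\Big\{n\sqrt{R(R+l)}+p\sqrt{R(R+k)}\Big\}.
\]
Algorithm~\ref{alg:cover} attains the upper bound. The lower bound holds already for i.i.d.\ Gaussian noise.
\end{thm}

The bound does not depend on the size of the signal or of the outliers, and the clean rows and columns need not be a majority.

In the block-wise model of \citet{han}, the adversary changes only the cells of a block $K\times H$ with $|K|\le k$ and $|H|\le l$. Define $\Mf_{\rm block}$ as above, with the squared error summed over all cells outside the block.

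\begin{thm}[Block-wise contamination]\label{thm:block}
For all $1\le k\le n$ and $1\le l\le p$,
\[
R(n+p)+\sqrt{Rkl(k+l)}\ \lesssim\ \frac{\Mf_{\rm block}(\Lc_R)}{\sigma^2}\ \lesssim\ R(n+p)+\sqrt{Rkl\{\phi_n(k)+\phi_p(l)\}}.
\]
\end{thm}

For a square matrix of fixed rank, the oracle rate thus survives a block of size $(k,k)$ until $k$ reaches $n^{2/3}$, up to a logarithmic factor.

\section{SINGULAR VECTORS OF INCOHERENT MATRICES}

In the grid example the signal occupies few columns, and one might expect incoherence to remove the difficulty. Let $\Lc_{R,\kappa}$ consist of the matrices in $\Lc_R$ for which the orthogonal projections onto the column space and the row space have diagonal entries at most $\kappa/n$ and $\kappa/p$, respectively. Throughout this section,
\[
n,p\ge2,\qquad \kappa\ge\max(2,R),\qquad k\le \frac n{8\kappa},\qquad l\le \frac p{8\kappa},
\]
and constants in upper bounds may depend on $\kappa$. For this class we cover the two factors separately and return a matrix of rank at most $R$. Write $U_K$ for the rows $K$ of $U$, and $U_K^+$ for its pseudo-inverse.

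\begin{alg}\label{alg:svd}
Consider all fits $f=(I_f,J_f,L_f)$ in $\Lc_{R,\kappa}$.
\begin{enumerate}
\item Choose one fit $(I_0,J_0,L_0)$, with compact SVD $L_0=UDV^T$. For each fit $f$ put $K_f=I_f\cap I_0$ and $H_f=J_f\cap J_0$, and form the least squares coefficients
\[
\Theta_f=U_{K_f}^+Z_{K_fJ_f},\qquad \Phi_f=Z_{I_fH_f}(V_{H_f}^+)^T .
\]
\item Run a greedy cover of $[p]$ by the sets $J_f$ until nothing new can be covered. On each piece, take the columns of $\widehat\Theta$ from the selected $\Theta_f$. Set any other columns to zero.
\item Form the rows of $\widehat\Phi$ in the same way from the sets $I_f$ and the matrices $\Phi_f$. Replace each row by its nearest point in $\{x:\|xD^{-1}\|^2\le2\kappa/n\}$.
\item Return $\hL=\widehat\Phi D^{-1}\widehat\Theta$, which is zero if $L_0=0$.
\end{enumerate}
\end{alg}

\begin{thm}\label{thm:inc}
With $\psi$ as in \eqref{eq:psi}, we have $\Mf(\Lc_{R,\kappa})\asymp\sigma^2\psi$, and Algorithm~\ref{alg:svd} attains the upper bound. For every $M\ge\sigma$, the lower bound holds already for rank-one matrices whose entries are all within $\sigma/10$ of $M$. If the noise is known to be i.i.d.\ Gaussian, the lower bound holds with the two logarithms in \eqref{eq:psi} removed.
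\end{thm}

For $n=p$ and $k=l$, the oracle rate is attainable if and only if $k\lesssim n^{4/5}(\log n)^{-2/5}$. When $k$ is a constant fraction of $n$, the rate is $\sigma^2n^{3/2}$, and incoherence gives no improvement over Theorem~\ref{thm:main}.

Let $\theta_U$ be the largest canonical angle between the column spaces of $\hL$ and $L$, after both are restricted to the coordinates $I$. Define $\theta_V$ likewise from the row spaces and $J$. An angle is taken to be $\pi/2$ if the two dimensions differ.

\begin{cor}\label{cor:vec}
If $L\in\Lc_{R,\kappa}$ has $R$th singular value $d_R>0$, then Algorithm~\ref{alg:svd} satisfies
\[
\sin^2\theta_U+\sin^2\theta_V\lesssim\sigma^2\psi/d_R^2
\]
with probability at least $0.9$. Conversely, let $R=1$ and $M\ge\sigma$. For every estimator there are a rank-one matrix with entries within $\sigma/10$ of $M$, a noise law and an adversary for which $\sin^2\theta_U+\sin^2\theta_V\gtrsim\sigma^2\psi/d_1^2$ with probability greater than $0.1$.
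\end{cor}

\section{COMPUTATION BY SEMIDEFINITE PROGRAMMING}

Algorithms~\ref{alg:cover} and~\ref{alg:svd} search over exponentially many sets. We now replace the cover by a fractional one, and the fits by a sum-of-squares relaxation.

Introduce variables $a_i$, $b_j$ and $g_{ij}$, which stand for the indicators of clean rows and columns and for the noise. Put $G_{ij}=a_ib_jg_{ij}$ and $\tau^2=C_0\sigma^2(n+p)$. Consider the linear functionals $\pE$ on polynomials of degree at most $24R$ that satisfy the following conditions, each imposed whenever the degrees allow.
\begin{enumerate}
\item[(S1)] $\pE1=1$, and $\pE f^2\ge0$ for every polynomial $f$.
\item[(S2)] $\pE[fh]=0$ for every polynomial $f$, whenever $h$ is $a_i^2-a_i$, or $b_j^2-b_j$, or
\[
\prod_{i\in A}a_i\prod_{j\in S}b_j\,\det(Z-g)_{AS}\qquad\text{with }|A|=|S|=R+1.
\]
\item[(S3)] $\pE\|G^Ty\|^2\le\tau^2\,\pE\|y\|^2$ for every vector $y$ of polynomials.
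\item[(S4)] $|\pE f|\le(1+\tau)^{24R}$ for every monomial $f$.
\end{enumerate}
These are linear and semidefinite constraints on $(np)^{O(R)}$ bounded variables.

\begin{alg}\label{alg:sdp}
Put $N=kp+ln$, $\lambda=\log(e^2np)$ and $\eps=\min\{1/2,\sqrt{R(n+p)/(N\lambda)}\}$. Write $q_{ij}=\pE[a_ib_j]$, and maximize $\sum_{ij}\min(q_{ij},2\eps)$ subject to (S1)--(S4). Return
\[
\hL_{ij}=\begin{cases}Z_{ij}-\pE[G_{ij}]/q_{ij}&\text{if }q_{ij}\ge\eps,\\ Z_{ij}&\text{otherwise.}\end{cases}
\]
\end{alg}

\begin{thm}\label{thm:sdp}
For every $L\in\Lc_R$, with probability at least $0.99$, Algorithm~\ref{alg:sdp} satisfies
\[
\|(\hL-L)_{IJ}\|_\F^2\lesssim\sigma^2\Big\{R(n+p)+\sqrt{R(n+p)(kp+ln)\log(e^2np)}\Big\}.
\]
\end{thm}

If $n\asymp p$ or $k/n\asymp l/p$, this is within a factor of order $\sqrt\lambda$ of Theorem~\ref{thm:main}. The algorithm solves one semidefinite program of size $(np)^{O(R)}$. It therefore takes polynomial time for fixed $R$, under the usual convention of ignoring numerical precision. The main step of the proof, Lemma~\ref{lem:rank}, derives the inequality $\|W\|_\F^2\lesssim{\rm rank}(W)\|W\|^2$ inside the relaxation from the vanishing of minors alone. This is why no bound on the size or the condition number of $L$ is needed.

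\section{CONCLUSIONS AND FUTURE WORKS}

We have determined the accuracy with which a low-rank matrix can be recovered on its clean rows and columns, with and without incoherence. The price of not knowing the outliers is polynomial in their number. For incoherent matrices it arises entirely from the interaction between the two kinds of outlier.

Several questions remain. Algorithm~\ref{alg:sdp} is far from the speed of the Spherically Normalized SVD, and we do not know whether its exponent can be made independent of $R$. Nor do we have polynomial-time estimators attaining Theorems~\ref{thm:main} and~\ref{thm:inc} in every regime. Logarithmic gaps remain in Theorem~\ref{thm:block} and in the Gaussian case of Theorem~\ref{thm:inc}. Finally, our estimators take the rank and the noise level as given.

\section{Appendix}
\subsection{TECHNICAL DETAILS}

By scaling, $\sigma=1$ throughout. The function $\phi_n$ is increasing on $[0,n]$, and $a\le\phi_n(a)\le n$. At most $e^{\phi_n(a)}$ subsets of $[n]$ have size at most $a$.

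\subsubsection{Three Lemmas}

\begin{lem}\label{lem:noise}
Each of the following holds with probability at least $0.99$.
\begin{enumerate}
\item[(i)] $\|E_{AS}\|^2\le C_0\{\phi_n(|A|)+\phi_p(|S|)\}$ for all $A$ and $S$, where $C_0$ is an absolute constant.
\item[(ii)] $\sum_{(i,j)\in\Gamma}E_{ij}^2\le2|\Gamma|+4\Lambda+20$ for all $\Gamma$ in a given nonrandom family of at most $e^\Lambda$ sets of cells.
\end{enumerate}
\end{lem}

\begin{proof}
A fixed $a\times b$ submatrix has norm at most $C(\sqrt a+\sqrt b+t)$ except with probability $2e^{-t^2}$ \citep[Theorem~4.4.5]{vershynin}. Take $t^2=5\{\phi_n(a)+\phi_p(b)\}$. Since $\phi_n(a)+\phi_p(b)\ge\log(e^2np)$ for $a,b\ge1$, the union bound over all submatrices is at most $2np(e^2np)^{-4}<0.01$.

For (ii), sub-Gaussianity gives $\mathbb Ee^{E_{ij}^2/4}\le\sqrt2$. By Markov's inequality the sum over a fixed $\Gamma$ exceeds $2|\Gamma|+4x$ with probability at most $e^{-x}$. Take $x=\Lambda+5$.
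\end{proof}

In all upper bounds we work on the event in (i). On this event the true triple is a fit.

\begin{lem}\label{lem:greedy}
Suppose that every member of a family of subsets of a $v$-element set misses at most $N\le v$ elements. Let $P_1,P_2,\dots$ be the pieces of a greedy cover, let $F$ be any member, and put $m_t=|F\cap P_t|$. Then
\begin{enumerate}
\item[(i)] at most $N/t$ elements of $F$ are uncovered after $t$ rounds;
\item[(ii)] $\sum_tm_t\log t\le2N$ and $\sum_t\phi_v(m_t)\le6v$;
\item[(iii)] at most $1+2\sqrt N$ of the $m_t$ are nonzero.
\end{enumerate}
\end{lem}

\begin{proof}
Let $u$ elements of $F$ be uncovered after $t$ rounds. Since $F$ could have been selected, each of $P_2,\dots,P_t$ has at least $u$ elements. These pieces and the $u$ elements are disjoint and lie outside $P_1$. Hence $tu\le N$, which is (i). Summation by parts gives
\[
\sum_tm_t\log t=\sum_{t\ge1}\log\frac{t+1}{t}\sum_{s>t}m_s\le\sum_{t\ge1}\frac N{t^2}\le2N.
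\]
The inequality $x\log(ey/x)\le y$ with $y=v/t^2$ gives $\phi_v(m_t)\le v/t^2+2m_t\log t$, and (ii) follows. By (i), at most $t+N/t$ pieces meet $F$, for any $t\ge1$. Taking $t=\max(1,\lceil\sqrt N\rceil)$ gives (iii).
\end{proof}

For a set $\Gamma$ of cells, write $|Y|_\Gamma^2=\sum_{(i,j)\in\Gamma}Y_{ij}^2$.

\begin{lem}\label{lem:grid}
Let $\hL$, matrices $L_s$ and sets of cells $\Omega_s$, for $s=\pm1,\dots,\pm m$, be defined on one probability space. Let $\Gamma_{ab}\subseteq\Omega_{+a}\cap\Omega_{-b}$, for $a,b\in[m]$, be pairwise disjoint. Suppose that for all $s$, $a$ and $b$,
\[
\mathbb P\big(|\hL-L_s|^2_{\Omega_s}\le\rho\big)\ge0.8,\qquad
\mathbb P\big(|L_{+a}-L_{-b}|^2_{\Gamma_{ab}}\ge\gamma\big)\ge0.9.
\]
Then $\rho\ge m\gamma/8$.
\end{lem}

\begin{proof}
Call $(a,b)$ good if the first event holds for both $s=+a$ and $s=-b$, and the second holds for $(a,b)$. Each pair is good with probability at least $1/2$, so some outcome has at least $m^2/2$ good pairs. For each of them,
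\[
|\hL-L_{+a}|^2_{\Gamma_{ab}}+|\hL-L_{-b}|^2_{\Gamma_{ab}}\ge\gamma/2.
\]
By disjointness, the left sides sum to at most $2m\rho$. Hence $2m\rho\ge m^2\gamma/4$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Upper bound]
Put $m_t=|A_t\cap I|$. By \eqref{eq:overlap} and Lemma~\ref{lem:greedy}(ii), the squared error on the clean cells assigned in Step~1 is
\[
\lesssim R\sum_{t\le T_1}\{\phi_n(m_t)+p\}\lesssim Rn+RT_1p .
\]
By \eqref{eq:overlap} and $n\ge p$, the cells assigned in Step~2 contribute $\lesssim RT_2n$.

Let $\Gamma$ be the set of cells of $I\times J$ left to Step~3. Their contribution is $|E|_\Gamma^2$. Since $|\Omega|\le nl$, Lemma~\ref{lem:greedy}(i), applied to both covers, gives
\[
|\Gamma|\le pk/T_1+nl/T_2.
\]
The set $\Gamma$ depends on the noise, so we count its possible values. Continue the cover of Step~1 indefinitely. For $i\in I$ let $t(i)$ be the round in which $i$ is covered, and put $t(i)=0$ for $i\notin I$. Lemma~\ref{lem:greedy}(ii) gives $\prod_{i\in I}t(i)^{-2}\ge e^{-4k}$. The sum of this product over all labelings $[n]\to\{0,1,2,\dots\}$ is $(1+\pi^2/6)^n\le e^n$. Hence at most $e^{5n}$ labelings can occur.

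The labeling, the sets $J,J_1,\dots,J_{T_1}$ and the $T_2$ rectangles of Step~2 determine $\Gamma$. So Lemma~\ref{lem:noise}(ii) applies with $\Lambda=5n+(T_1+1)p+T_2(n+p)$. With probability at least $0.98$, the total error is therefore
\[
\lesssim RT_1p+\frac{pk}{T_1}+RT_2n+\frac{nl}{T_2}\lesssim p\sqrt{R(R+k)}+n\sqrt{R(R+l)}.\qedhere
\]
\end{proof}

\begin{proof}[Lower bound]
By symmetry it suffices to prove the bound $Rn$, and the bound $n\sqrt{Rl}$ when $l\ge R$. Fix $c>0$ such that $\mathbb P(\chi^2_\nu\ge c\nu)\ge0.9$ for all integers $\nu\ge1$.

For the first bound use no contamination. Give $R$ columns of $L$ independent $N(0,1)$ entries, and set the others to zero. Under Gaussian noise the posterior of these $Rn$ entries is Gaussian with covariance $\Id/2$. Any ball of squared radius $cRn/2$ thus has posterior probability at most $0.1$.

For the second, let $m=\lfloor\sqrt{l/R}\rfloor$, and label $Rm^2\le l$ of the columns by $(r,a,b)\in[R]\times[m]\times[m]$. Let column $(r,a,b)$ of $Z$ be $\xi_{ra}+\eta_{rb}$. The vectors $\xi_{ra}$, the vectors $\eta_{rb}$ and the unlabeled columns of $Z$ are independent $N(0,\Id_n)$. Define $2m$ scenarios. In each of them, no row is declared outlying and all unlabeled columns are clean.
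\begin{itemize}
\item In scenario $+a$, the clean labeled columns are those with second index $a$. The matrix $L_{+a}$ equals $\xi_{ra}$ on each such column $(r,a,b)$ and is zero elsewhere.
\item In scenario $-b$, they are those with third index $b$. The matrix $L_{-b}$ equals $\eta_{rb}$ on each such column $(r,a,b)$ and is zero elsewhere.
\end{itemize}
Each $L_s$ has rank at most $R$. Given $L_s$, the entries of $Z-L_s$ on the set $\Omega_s$ of clean cells are independent $N(0,1)$. Complete them to a noise matrix $E$ with fresh normal variables. An adversary who draws $Z$ from its conditional law given $(L_s,E)$ changes at most $l$ columns. Each scenario is therefore a mixture of admissible instances.

An estimator with guarantee $\rho$ now satisfies the first condition of Lemma~\ref{lem:grid}. Let $\Gamma_{ab}$ consist of the cells in the columns $(r,a,b)$, $r\in[R]$. Then $|L_{+a}-L_{-b}|^2_{\Gamma_{ab}}\sim2\chi^2_{Rn}$, so the second condition holds with $\gamma=2cRn$. Hence $\rho\gtrsim mRn\gtrsim n\sqrt{Rl}$.
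\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:block}}

\begin{proof}
Put $\omega=\phi_n(k)+\phi_p(l)\le n+p$. A \emph{block fit} consists of a block with at most $k$ rows and $l$ columns, and a matrix $L'\in\Lc_R$ satisfying \eqref{eq:fit} on every rectangle disjoint from that block. The truth is a block fit. The complement of two blocks is a union of four rectangles, and \eqref{eq:overlap} holds on each.

Choose one block fit, with block $\Omega$, and use it outside $\Omega$. This costs $\lesssim R(n+p)$. Next run $T=\lceil\sqrt{kl/(R\omega)}\rceil$ rounds of a greedy cover of $\Omega$ by the complements of the blocks of block fits, and use the selected fit on each piece. Applying \eqref{eq:overlap} inside $\Omega$ shows that each round costs $\lesssim R\omega$.

Use $Z$ on the remaining cells. By Lemma~\ref{lem:greedy}(i), at most $kl/T$ of them are clean. This set of clean cells is determined by $T+2$ blocks, so Lemma~\ref{lem:noise}(ii) applies with $\Lambda=(T+2)\omega$. The total error is $\lesssim R(n+p)+TR\omega+kl/T$, which gives the upper bound.

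The lower bound $R(n+p)$ was proved above without contamination. If $l\ge R$, carry out the preceding construction in the first $k$ rows only, with zero signal and independent noise in the other rows. The contamination then lies in an admissible block. Lemma~\ref{lem:grid} with $\gamma=2cRk$ gives $\rho\gtrsim k\sqrt{Rl}$. If $l<R$, then $k\sqrt{Rl}\le Rn$. Transposition gives the term $l\sqrt{Rk}$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:inc}}

Put $\zeta=k\phi_n(k)/n\le n$, so that the third term of $\psi$ is $\zeta\sqrt l$.

\begin{proof}[Upper bound]
Suppose that $W$ has $v$ rows, orthonormal columns and squared row norms at most $\kappa/v$. If a set $K$ misses at most $3v/(8\kappa)$ rows, then
\begin{equation}\label{eq:frame}
W_K^TW_K\succeq\tfrac12\Id,\qquad\text{so that}\qquad\|W_K^+\|^2\le2 .
\end{equation}
This applies to the intersection of the row sets, or of the column sets, of any three fits.

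\emph{Step 1: reduction to regression.} Fix a fit $f$ and write $K=K_f$, $H=H_f$. Let $W$ and $W'$ be the left and right singular bases of $L_f$. Put $B=WW_K^+$ and $Q=(W'W_H'^{+})^T$. By \eqref{eq:frame},
\[
L_f=B(L_f)_{K,[p]}=(L_f)_{[n],H}\,Q,\qquad \|B\|^2\le2,\qquad\|Q\|^2\le2.
\]
The rows of $B$ have squared norm at most $2\kappa/n$, and the columns of $Q$ have squared norm at most $2\kappa/p$. Define
\[
\Delta=(L_f-L_0)_{KH},\qquad\Theta^*=DV_H^TQ,\qquad\Phi^*=BU_KD.
\]
Then $\|\Delta\|_\F^2\lesssim n+p$ by \eqref{eq:overlap}, and
\begin{equation}\label{eq:decomp}
(L_f)_{K,[p]}=U_K\Theta^*+\Delta Q,\qquad L_f=\Phi^*D^{-1}\Theta^*+B\Delta Q.
\end{equation}
In what follows, a set subscript on a $\Theta$ matrix selects columns. By \eqref{eq:decomp},
\[
Z_{KJ_f}=U_K\Theta^*_{J_f}+\Xi,\qquad\text{where}\quad\Xi=(Z-L_f)_{KJ_f}+(\Delta Q)_{KJ_f}.
\]
For $A\subseteq K$ and $S\subseteq J_f$, inequality \eqref{eq:fit} and the bound on the columns of $Q$ give
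\begin{equation}\label{eq:xi}
\|\Xi_{AS}\|^2\lesssim\phi_n(|A|)+w(S),\qquad w(S):=\phi_p(|S|)+(n+p)|S|/p .
\end{equation}
The $\Theta$ matrices have at most $\kappa$ rows, so their operator and Frobenius norms are comparable. In particular,
\begin{equation}\label{eq:ls}
\|\Theta_f-\Theta^*_{J_f}\|_\F^2=\|U_K^+\Xi\|_\F^2\lesssim n+p.
\end{equation}

\emph{Step 2: comparison of two fits.} Let $f'$ be another fit and let $S\subseteq J_f\cap J_{f'}$. Put $K'=K_f\cap K_{f'}$ and $A=K\setminus K'$, so that $|A|\le k$ and $\|U_A\|^2\le\kappa k/n$. The least squares residual
\[
Y=Z_{KS}-U_K(\Theta_f)_S=(\Id-U_KU_K^+)\Xi_{KS}
\]
satisfies $U_K^TY=0$. Therefore
\[
U_{K'}^+Z_{K'S}-(\Theta_f)_S=U_{K'}^+Y_{K'}=-(U_{K'}^TU_{K'})^{-1}U_A^TY_A .
\]
Also $Y_A=\Xi_{AS}-U_AU_K^+\Xi_{KS}$, so \eqref{eq:xi} gives
\[
\|Y_A\|^2\lesssim\phi_n(k)+w(S)+\frac kn\{n+w(S)\}\lesssim\phi_n(k)+w(S).
\]
Thus $(\Theta_f)_S$ is within squared distance $\lesssim\zeta+w(S)$ of $U_{K'}^+Z_{K'S}$. The same holds for $f'$, and hence
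\begin{equation}\label{eq:pair}
\|(\Theta_f)_S-(\Theta_{f'})_S\|_\F^2\lesssim\zeta+w(S).
\end{equation}

\emph{Step 3: covering.} Now let $f$ be the true fit. Apply \eqref{eq:pair} to the intersection of $J$ with each piece of the cover of $[p]$. By Lemma~\ref{lem:greedy}, at most $1+2\sqrt l$ of these intersections are nonempty, and their values of $w$ sum to $\lesssim n+p$. Together with \eqref{eq:ls}, this gives
\[
\|(\widehat\Theta-\Theta^*)_J\|_\F^2\lesssim n+p+\zeta\sqrt l\le\psi.
\]
By symmetry, the rows $I$ of $\widehat\Phi-\Phi^*$ have squared Frobenius norm $\lesssim\psi$ before the projection in Algorithm~\ref{alg:svd}. Since $\Phi^*D^{-1}=BU_K$, every row of $\Phi^*$ lies in the convex set onto which we project. The projection therefore preserves this bound. It also ensures that $\|\widehat\Phi D^{-1}\|^2\le2\kappa$. Finally, $\|D^{-1}\Theta^*\|^2\le2$, and \eqref{eq:decomp} gives
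\[
\hL-L=\widehat\Phi D^{-1}(\widehat\Theta-\Theta^*)+(\widehat\Phi-\Phi^*)D^{-1}\Theta^*-B\Delta Q.
\]
On $I\times J$, each of the three terms has squared Frobenius norm $\lesssim\psi$.
\end{proof}

\begin{proof}[Lower bound]
Fix $M\ge1$ and consider the matrices
\begin{equation}\label{eq:family}
L=\mathbf 1\mu^T,\qquad|\mu_j-M|\le1/10\ \text{ for all }j,\qquad\mu_j=M\ \text{ for }j>p/2.
\end{equation}
They belong to $\Lc_{1,2}\subseteq\Lc_{R,\kappa}$. We prove $\rho\gtrsim p+\zeta\sqrt l$ for this family, using only adversaries for which $J$ contains every $j>p/2$. Transposition gives the other two terms of $\psi$.

For the term $p$, use Gaussian noise and no contamination. Take $\mu_j=M\pm1/(10\sqrt n)$ for $j\le p/2$, with independent uniform signs. The two laws of a column are at total variation distance less than $0.08$. So any guess of a sign, in particular the one given by the column mean of $\hL$, is wrong with probability at least $0.46$. It follows that a quarter of the signs are wrong with probability at least $0.28$. Each wrong sign costs at least $1/100$.

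For the term $\zeta\sqrt l$, assume $k,l\ge1$. Put $m=\lfloor\sqrt l\rfloor$, $\delta=k/(10n)\le1/160$ and $h=\sqrt{\log(1/\delta)}$, so that $h\delta\le1/10$. A centered Bernoulli$(\delta)$ variable is sub-Gaussian with variance proxy
\[
\frac{1-2\delta}{2\log\{(1-\delta)/\delta\}}\le h^{-2}
\]
\citep{ks,bk}. Let $\xi_{ia}$ and $\eta_{ib}$ be independent Bernoulli$(\delta)$ variables. Label the first $m^2\le p/2$ columns by $(a,b)\in[m]^2$, and set
\[
Z_{i,(a,b)}=M+h(\eta_{ib}-\xi_{ia}).
\]
The other columns have all entries equal to $M$ and are always clean.
\begin{itemize}
\item In scenario $+a$, let $\mu=M+h\delta$ on the labeled columns. The clean rows are those with $\xi_{ia}=0$, and the clean labeled columns are $(a,b)$, $b\in[m]$. The noise is $h(\eta_{ib}-\delta)$ on these columns and zero elsewhere.
\item In scenario $-b$, let $\mu=M-h\delta$ on the labeled columns. The clean rows are those with $\eta_{ib}=0$, and the clean labeled columns are $(a,b)$, $a\in[m]$. The noise is $-h(\xi_{ia}-\delta)$ on these columns and zero elsewhere.
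\end{itemize}
In each scenario the noise is admissible, and $Z$ equals signal plus noise on the clean cells. By Markov's inequality, more than $k$ rows are outlying with probability at most $0.1$. In that event let the adversary do nothing, and otherwise let it output $Z$. The first condition of Lemma~\ref{lem:grid} then holds for $\hL(Z)$.

Let $\Gamma_{ab}$ be the cells of column $(a,b)$ with $\xi_{ia}=\eta_{ib}=0$. There are at least $n/2$ of them with probability at least $1-4\delta\ge0.9$. So we may take $\gamma=2nh^2\delta^2$, and $\rho\gtrsim mn\delta^2\log(1/\delta)\gtrsim\zeta\sqrt l$.

For Gaussian noise, choose $h'\in[\delta,2\delta]$ such that the laws $N(M\pm h',1)$ are at total variation distance $\delta$. Write them as $(1-\delta)\nu+\delta\nu_\pm$ for probability laws $\nu,\nu_+,\nu_-$. Given all $\xi$ and $\eta$, draw the entries $Z_{i,(a,b)}$ independently. Use $\nu_+$ if $(\xi_{ia},\eta_{ib})=(0,1)$, use $\nu_-$ if it is $(1,0)$, and use $\nu$ otherwise. Let the other entries be independent $N(M,1)$.

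Given $\xi_{ia}=0$, the entries $Z_{i,(a,b)}$, $b\in[m]$, are independent $N(M+h',1)$. Given $\eta_{ib}=0$, the entries $Z_{i,(a,b)}$, $a\in[m]$, are independent $N(M-h',1)$. After completing the noise with fresh normal variables off the clean cells, the same argument applies with $h'$ in place of $h\delta$. It gives $\rho\gtrsim k^2\sqrt l/n$.
\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:vec}}

\begin{proof}
By \eqref{eq:frame}, the $R$th singular value of $L_{IJ}$ is at least $d_R/2$. Let $\Pi$ project onto the restriction to $J$ of the row space of $\hL$, which has dimension at most $R$. Then
\[
\tfrac12d_R\sin\theta_V\le\|L_{IJ}(\Id-\Pi)\|\le\|(\hL-L)_{IJ}\|.
\]
The same holds for $\theta_U$, so the upper bound follows from Theorem~\ref{thm:inc}.

For the converse, consider the family \eqref{eq:family} and the adversaries used with it. Suppose that an estimated direction $\hat v$ has $\sin\theta_V\le\beta\le1/10$ with probability at least $0.9$ in every such instance. Put $H=\{j>p/2\}\subseteq J$, and let $\hat\mu=\hat c\hat v$, where $\hat c$ minimizes $\|\hat c\hat v_H-M\mathbf 1\|$.

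The vector $\hat\mu$ does not depend on the scale of $\hat v$. On the event above we may therefore assume that $\|\hat v_J-\mu_J\|\le x:=1.1\beta M\sqrt p$. Then
\[
|\hat c-1|\,\|\hat v_H\|\le x,\qquad\|\hat v_H\|\ge0.5M\sqrt p,\qquad\|\hat v_J\|\le1.5M\sqrt p,
\]
and so $\|\hat\mu_J-\mu_J\|\le4x$. The estimator $\mathbf 1\hat\mu^T$ thus has squared error $\lesssim\beta^2M^2np$. The lower bound for \eqref{eq:family} gives
\[
\beta^2\gtrsim\frac{p+\zeta\sqrt l}{M^2np}.
\]
This also holds when $\beta>1/10$, because the right side is bounded. Since $d_1^2\asymp M^2np$, transposition completes the proof.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:sdp}}

\begin{lem}\label{lem:rank}
Let $r\ge1$, and let $\pE$ satisfy (S1) on polynomials of degree at most $12r$. Let $W$ be a matrix of polynomials of degree at most $3$. Suppose that
\begin{enumerate}
\item[(a)] $\pE\|W^Ty\|^2\le\pE\|y\|^2$ for every polynomial vector $y$ of degree at most $6r-3$;
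\item[(b)] $\pE[f\det W_{AS}]=0$ whenever $|A|=|S|=r+1$ and $\deg f\le9r-3$.
\end{enumerate}
Then $\pE\|W\|_\F^2\le4r$.
\end{lem}

\begin{proof}
Let $\Sigma=WW^T$ and $s={\rm tr}\,\Sigma=\|W\|_\F^2$. Let $e_m$ be the sum of the principal minors of $\Sigma$ of order $m$, with $e_0=1$. By the Cauchy--Binet formula, $e_m$ is the sum of the squares of all minors of $W$ of order $m$.

Let $m\ge1$. For $|A|=m-1$ and $|S|=m$, define a vector $y^{AS}$ by $y^{AS}_i=\det W_{(i,A),S}$, where row $i$ is placed first. By Cauchy--Binet and cofactor expansion,
\[
\sum_{A,S}y_i^{AS}y_{i'}^{AS}=\sum_A\det\Sigma_{(i,A),(i',A)}=e_m\mathbf 1\{i=i'\}-\frac{\partial e_{m+1}}{\partial\Sigma_{i'i}},
\]
where the entries of $\Sigma$ are treated as independent variables in the derivative. Multiply by $\Sigma_{i'i}$, sum over $i$ and $i'$, and use Euler's identity for the homogeneous polynomial $e_{m+1}$. This gives the first of the identities
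\begin{equation}\label{eq:minors}
\sum_{A,S}\|W^Ty^{AS}\|^2=se_m-(m+1)e_{m+1},\qquad\sum_{A,S}\|y^{AS}\|^2=me_m.
\end{equation}
The second holds because each minor of order $m$ occurs $m$ times.

For $t+m\le2r$ put $x_{t,m}=m!\,\pE[s^te_m]\ge0$. Write $s^t$ as a sum of squares $f^2$, and apply (S1) and (a) to the vectors $fy^{AS}$. By \eqref{eq:minors},
\begin{equation}\label{eq:rec}
x_{t,m+1}\le x_{t+1,m}\le x_{t,m+1}+m\,x_{t,m}\qquad(t+m+1\le2r).
\end{equation}
For $m=0$ this is trivial, since $e_1=s$. The left inequality gives $x_{0,m}\le x_{m,0}$. By (b), $x_{t,r+1}=0$. Iterating the right inequality $2r$ times, and bounding each factor $m$ by $r$, we obtain
\[
x_{2r,0}\le\sum_{m=0}^r\binom{2r}{m}r^{2r-m}x_{0,m}\le\sum_{m=0}^r\binom{2r}{m}r^{2r-m}x_{m,0}.
\]

Assume $x_{1,0}>0$, as otherwise there is nothing to prove. Since $\pE[s^{t-1}(s-c)^2]\ge0$ for all real $c$ and $1\le t<2r$, the sequence $x_{t,0}$ is positive and log-convex. It starts at $1$, so $x_{t,0}\le z^t$ with $z=x_{2r,0}^{1/(2r)}$. If $z\ge r$, the last display gives $z^{2r}\le4^rr^rz^r$. In either case $\pE s\le z\le4r$.
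\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sdp}]
On the event of Lemma~\ref{lem:noise}(i), we have $\|E\|\le\tau$ and $E_{ij}^2\le C_0\lambda$ for all $i,j$. Evaluation at the true point, where $a$ and $b$ are the indicators of $I$ and $J$ and $g=E$, is then a feasible functional. Let $\pE$ be the optimizer. By (S1) and (S2), $0\le q_{ij}\le1$.

\emph{Few clean cells are left uncovered.} Let $\Gamma=\{(i,j)\in I\times J:q_{ij}<\eps\}$. Mix $\pE$ with evaluation at the true point, giving the latter weight $\eps$. No term of the objective indexed by $I\times J$ decreases, and each term indexed by $\Gamma$ increases by at least $\eps/2$. There are at most $N$ other terms, and each decreases by at most $2\eps^2$. Optimality therefore gives $|\Gamma|\le4\eps N$. The squared error on $\Gamma$ is at most $4C_0\eps N\lambda$.

\emph{The covered cells are accurate.} For $(i,j)\in I\times J$ put $W_{ij}=a_ib_j(g_{ij}-E_{ij})$. We check that Lemma~\ref{lem:rank} applies to $W/(2\tau)$ with $r=2R$.

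For (a), let $y$ be indexed by $I$ and extend it by zeros. With $\circ$ denoting the entrywise product, $W^Ty$ is the restriction to $J$ of
\[
G^Ty-b\circ\{E^T(a\circ y)\}.
\]
The first term is controlled by (S3). For the second, (S1) and (S2) give $\pE[(1-a_i^2)f^2]=\pE[(1-a_i)^2f^2]\ge0$, and likewise for $b_j$. Moreover, $\tau^2\|u\|^2-\|E^Tu\|^2$ is a sum of squares in $u$. So the squared norm of each term has $\pE$-value at most $\tau^2\pE\|y\|^2$, and $\pE\|W^Ty\|^2\le4\tau^2\pE\|y\|^2$.

For (b), note that $g-E=L-(Z-g)$ on $I\times J$. For $|A|=|S|=2R+1$ we thus have
\[
\det W_{AS}=\prod_{i\in A}a_i\prod_{j\in S}b_j\,\det\{L-(Z-g)\}_{AS}.
\]
Expand the last determinant into signed products of a minor of $L$ and the complementary minor of $Z-g$. Minors of $L$ of order greater than $R$ vanish. Every remaining product contains a minor of $Z-g$ of order at least $R+1$. By Laplace expansion, $\det W_{AS}$ is a sum of multiples of the polynomials in (S2), each multiple having degree at most $3(2R+1)$. This proves (b).

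The lemma gives $\pE\|W\|_\F^2\le32R\tau^2$. For $(i,j)\in(I\times J)\setminus\Gamma$ we have $\hL_{ij}-L_{ij}=-\pE[W_{ij}]/q_{ij}$. By (S2) and the Cauchy--Schwarz inequality,
\[
(\pE W_{ij})^2=(\pE[a_ib_jW_{ij}])^2\le q_{ij}\,\pE W_{ij}^2.
\]
Since $q_{ij}\ge\eps$ on these cells,
\[
\|(\hL-L)_{IJ}\|_\F^2\le\frac{32R\tau^2}{\eps}+4C_0\eps N\lambda.
\]
The choice of $\eps$ gives the stated bound.
\end{proof}

\end{document}
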